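# Random Splitting for Exponentially Faster Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reaching an $\varepsilon$-stationary point of an average of $n$ smooth non-convex losses takes $\mathrm{poly}(1/\varepsilon)$ evaluations in the worst case, with or without variance reduction. We show that this worst case does not survive a random train/validation split.

Split a fixed pool of losses at random into $n$ training losses and $m$ validation losses. Suppose that the losses have four bounded derivatives and bounded sublevel sets, and that their slopes disagree along flat directions of the training objective. If $m\ge Cn^{2/3}$, then with good probability our algorithm finds a strongly convex local minimum of the given training objective, in time $\mathrm{poly}(n)\log(1/\varepsilon)$. Neither the data nor the objective is perturbed. For $\ell_2$-regularized classification with the sigmoid loss, the hypotheses hold for every data set in the unit ball, with constants independent of the dimension.

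The threshold is sharp. For $m\le n^{2/3}$, every algorithm needs $\varepsilon^{-\Omega(1)}$ evaluations, already in the plane. With only three bounded derivatives, this lower bound holds for all $m\le n$.

## 1 Introduction

Theory and practice disagree about the cost of high accuracy in non-convex learning. Allen-Zhu and Hazan [1] proved that SVRG converges at rate $1/\varepsilon$ on non-convex finite sums. They then trained classifiers with the sigmoid loss on a random $4/5$ of each of their data sets, and found this about as fast as training with convex losses. For the regularized convex losses, the rate is $\log(1/\varepsilon)$.

One difference between the theorem and the experiment is that a training set is a random selection of examples. We study what this randomness alone is worth. An adversary chooses a *pool* of losses $f_1,\dots,f_{n+m}:\mathbb R^d\to\mathbb R$. A uniformly random set $S$ of $n$ indices becomes the training set, and the remaining $m$ indices form the validation set. The algorithm is given the pool and $S$, and works on

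$$\min_{x\in\mathbb R^d}\Big\{f_S(x)\stackrel{\rm def}{=}\frac1{|S|}\sum_{i\in S}f_i(x)\Big\}.\tag{1.1}$$

As in [1], we call $x$ an $\varepsilon$-stationary point if $\|\nabla f_S(x)\|^2\le\varepsilon$. Known guarantees for (1.1) are of two kinds.

- **Worst-case rates.** SVRG uses $O(n+n^{2/3}/\varepsilon)$ component gradients [1, 24]. SPIDER and PAGE use $O(n+\sqrt n/\varepsilon)$ [12, 17], which Peng, Tang and Jia [23] proved optimal. Higher derivatives improve the exponent of $1/\varepsilon$, but the dependence stays polynomial [7, 29].
- **Linear rates on benign landscapes.** A $\log(1/\varepsilon)$ rate is available under gradient domination [1, 24], or when all nearly stationary points are quantitatively non-degenerate [13]. An empirical risk inherits the latter property from a population risk that has it [19].

Results of the second kind exclude long, nearly flat valleys by assumption. We ask whether sampling gives a linear rate even when the pool contains such valleys.

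### 1.1 Our Result

The answer depends on the size of the validation set. In this overview, constants depend polynomially on the parameters of Section 2 and on the inverse failure probability. These parameters measure smoothness, the size of the sublevel sets, Rademacher complexity and *diversity*. Diversity means that if $f_S$ is nearly stationary at $x$ and nearly flat in direction $v$, then the individual slopes $\langle\nabla f_i(x),v\rangle$ are not all nearly equal. Some such condition is necessary, since splitting a pool of identical losses changes nothing.

We prove that if $Cn^{2/3}\le m\le n$, then

$$O\Big(\frac{n^5}{m^2}+\frac{n^2}{m}\log\frac1\varepsilon\Big)$$

component evaluations suffice in expectation (Theorem 5.1). The output is $\varepsilon$-stationary, and lies within $\sqrt\varepsilon$ of a true local minimizer with Hessian at least $\Omega(\sqrt m/n)$. For a $4/5$–$1/5$ split, after a search whose cost does not depend on $\varepsilon$, each further digit of accuracy costs $O(1)$ passes over the data.

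A lower bound (Theorem 5.4) shows that both the exponent $2/3$ and the fourth derivative matter.

| Bounded derivatives | Validation size | Dependence on $\varepsilon$ |
|---|---|---|
| four | $Cn^{2/3}\le m\le n$ | $O(\log(1/\varepsilon))$ |
| four | $m\le n^{2/3}$ | $\varepsilon^{-\Omega(1)}$ |
| three | any $m\le n$ | $\varepsilon^{-\Omega(1)}$ |

**Our Technique.** We build a random walk of training sets that ends at $S$. Each step swaps a few examples with the validation set, and we re-optimize after each step. A swap raises the training loss, on average, by a small multiple of the generalization gap. If the current point is degenerate, the swap also tilts the objective along a flat direction, and a line search gains more than the swap cost. Since the loss is bounded, few steps of the walk can be degenerate. The walk is reversible, so we can arrange that $S$ is a typical step.

The obstacle is that sampling noise is discrete. No step can be smaller than one example, and an adversary can prepare a degenerate point for every likely outcome of the split. The threshold $n^{2/3}$ is where the adversary runs out of room to do so.

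**Applications.**

- *Non-convex loss in ERM.* For the $\ell_2$-regularized sigmoid loss of [1], every training set is diverse. With regularization weight $\lambda$, the theorem applies to arbitrary labeled points in the unit ball of any dimension, once $m\ge C\lambda^{-5}n^{2/3}$ (Theorem 6.2).
- *Neural networks.* Our smoothness and boundedness assumptions hold for softplus or sigmoid networks with logistic loss and weight decay. Diversity remains a hypothesis in this case.

### 1.2 Extensions

**Independent Samples.** The theorem applies to i.i.d. data from an unknown distribution, given $Cn^{2/3}$ extra samples (Corollary 5.2). The distribution may be discrete and its population risk may be degenerate.

**Global Minimizers.** With good probability, every global minimizer of a diverse empirical risk on $n$ i.i.d. samples has Hessian at least $\Omega(n^{-1/2})$ (Theorem 5.3). This statement needs no validation set.

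**Limitations.** The search cost and the constants are large, and the values of $\lambda$ used in the experiments of [1] are outside our range. Our algorithm reads the validation losses and computes Hessian eigenvectors, so we make no claim about plain SVRG from an arbitrary start. The lower bound concerns general losses and not the sigmoid loss in particular. We leave open whether i.i.d. data need extra samples at all.

### 1.3 Other Related Works

Our model is in the spirit of smoothed analysis [26], in which continuous noise is added to the input. Cortild and Cartis [8] develop that framework for convex and gradient-dominated objectives. Theorem 5.3 is a relative of the isolation lemmas of [4, 22]. Montanari and Saeed [20] study when the empirical landscape of specific statistical models becomes trivial. Without randomness, finding stationary points to high accuracy is PLS-complete [14].

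Several of our ingredients have precedents. Diversity resembles the correlated negative curvature condition, which Daneshmand et al. [9] use to escape strict saddles. The link between swapping examples and generalization is the basis of algorithmic stability [5]. Fourth-order smoothness is used to leave degenerate saddles in [3]. Warm starts along a sequence of samples appear in convex ERM [10], and random-walk perturbations appear in online learning [11]. Physicists have studied the strong response of marginally stable states to small perturbations [21]. Our lower bound hides a path, as in [6, 28].

## 2 Notations and Algorithm

Norms are Euclidean for vectors and operator norms for matrices and tensors. Fix $L,R\ge1$ and let $B=\{x:\|x\|\le R\}$.

**Assumption 2.1.** *Every $f_i$ is four times continuously differentiable, and*

1. *$\|\nabla^jf_i(x)\|\le L$ for $j=1,2,3,4$ whenever $\|x\|\le R+1$;*
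2. *$f_i(x)>f_i(0)$ whenever $\|x\|\ge R$.*

Part 2 holds, for suitable $R$, for nonnegative losses with an $\ell_2$ regularizer. Let $\Gamma\ge1$ bound the Rademacher complexity of the pool. That is, for all distinct $i_1,\dots,i_m$ and independent uniform signs $s_j$,

$$\mathbb E\sup_{x\in B}\sum_{j=1}^ms_jf_{i_j}(x)\le\Gamma\sqrt m.\tag{2.1}$$

One can always take $\Gamma=LR\sqrt{2d}$. Indeed, for $L$-Lipschitz functions, Maurer's contraction inequality [18] bounds the left side by $\sqrt2L\,\mathbb E\sup_{x\in B}\sum_{j\le m,\,k\le d}s_{jk}x_k\le LR\sqrt{2md}$.

**Definition 2.2.** *A set $S$ of size $n$ is* $\gamma$-diverse *if, for every $x\in B$ and every unit vector $v$,*

$$\max\Big\{\|\nabla f_S(x)\|,\ \ \|\nabla^2f_S(x)v\|,\ \ \frac1n\sum_{i\in S}\big|\langle\nabla f_i(x)-\nabla f_S(x),v\rangle\big|\Big\}\ge\gamma.$$

The first two terms alone would express the non-degeneracy assumed in [19]. The third term allows any landscape. For example, if the covariance of the training gradients is at least $\sigma^2I$ on $B$, then $S$ is $\frac{\sigma^2}{2L}$-diverse.

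**Parameters.** Fix $\gamma\in(0,1]$, $p\in(0,1/2]$ and $\varepsilon\in(0,1]$. Our upper bounds assume

$$10^4\,\frac{\Gamma^2}{p^2}\Big(\frac{Ln}{\gamma^4}\Big)^{2/3}\le m\le n.\tag{2.2}$$

Define

$$\mu_0=\frac{p\gamma^2\sqrt m}{484\,\Gamma n},\qquad b=\Big\lfloor\frac{121n^2\mu_0^3}{L\gamma^2}\Big\rfloor,\qquad\mu=\Big(\frac{bL\gamma^2}{121n^2}\Big)^{1/3},$$

$$r=\sqrt{\mu/L},\qquad\delta=\frac{\mu^2}{8L},\qquad K=\Big\lceil\frac{2L^2R}{p\mu^2}\Big\rceil.$$

The quantity rounded down to give $b$ equals $p^3\gamma^4m^{3/2}/(937024\,\Gamma^3Ln)$. By (2.2) it lies between $1$ and $\sqrt m/2$. Hence $1\le b\le m/2$ and $\mu_0/2\le\mu\le\mu_0$. In particular $\delta\le\mu\le\gamma/484$ and $r\le1/22$. Substituting $b=121n^2\mu^3/(L\gamma^2)$ and using $\mu\le\mu_0$, we obtain

$$\frac{\gamma\sqrt b}{n}=11Lr^3,\qquad\frac{2Lb}{n}=\frac{242n\mu^2}{\gamma^2}\,\mu\le\mu,\qquad\frac{2\Gamma b}{n\sqrt m}\le\frac{p\mu^2}{2L}.\tag{2.3}$$

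The operation $\mathrm{Swap}(S)$ removes a uniformly random $b$-subset of $S$ and adds an independent, uniformly random $b$-subset of the complement of $S$. Its transition matrix is symmetric. It is therefore reversible with respect to the uniform distribution on sets of size $n$.

---

**Algorithm 1** Swap descent followed by SVRG

**Input:** the pool, the training set $S$, and the parameters above.

1. Pick $\tau$ uniformly in $\{0,\dots,K-1\}$ and set $S_\tau\leftarrow S$.
2. **for** $k\leftarrow\tau$ **down to** $1$: $\ S_{k-1}\leftarrow\mathrm{Swap}(S_k)$.
3. **for** $k\leftarrow0$ **to** $\tau$:
   - If $k=0$, set $y\leftarrow0$. Otherwise let $y$ minimize $f_{S_k}$ over $\{0\}\cup\{x_{k-1}+jrv_{k-1}:j=-2,\dots,2\}$.
   - **while** $\|\nabla f_{S_k}(y)\|>\delta$: $\ y\leftarrow y-\frac1L\nabla f_{S_k}(y)$.
   - Set $x_k\leftarrow y$. Let $h_k$ be the least eigenvalue of $\nabla^2f_{S_k}(x_k)$, with unit eigenvector $v_k$.
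4. If $h_\tau\le\mu$, report failure.
5. Run $\lceil\log_2(L^2/(p\varepsilon))\rceil$ epochs of the projected SVRG method of Lemma 3.2 on $f_S$ from $x_\tau$, and **return** the last iterate.

---

Ties are broken by a fixed rule. We work in exact arithmetic and treat the eigenvector computation as a primitive. A *pass* is an evaluation of the values, gradients or Hessians of $n$ components at one point.

All points $y$ in step 3 lie in $B$. Indeed, each inner loop starts with $f_{S_k}(y)\le f_{S_k}(0)$, which forces $y\in B$. A gradient step from $B$ has length at most $1$, so smoothness applies along it, and it lowers $f_{S_k}$ by at least $\delta^2/(2L)$. The inequality is thus preserved, and the loop terminates.

## 3 Two Useful Lemmas

The first lemma says that a line search can ignore the third derivative. It is the only place where we use the fourth.

**Lemma 3.1** (line search). *If $\psi$ is $C^4$ on $[-2r,2r]$ and $|\psi^{(4)}|\le L$, then*

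$$\psi(0)-\min_{j=-2,\dots,2}\psi(jr)\ \ge\ \frac23|\psi'(0)|\,r-\frac23\psi''(0)\,r^2-\frac19Lr^4.$$

*Proof.* By reflection, assume $\psi'(0)\ge0$. Expand $\psi(-r)$ and $\psi(2r)$ to third order. In the following average the cubic terms cancel:

$$\frac{8\psi(-r)+\psi(2r)}9\le\psi(0)-\frac23\psi'(0)r+\frac23\psi''(0)r^2+\frac{8+16}{9\cdot24}Lr^4.$$

The minimum is at most this average. □

The second lemma handles the final phase. It is a local version of the known analysis of strongly convex sums of non-convex functions [2, 25], for the SVRG method of [15].

**Lemma 3.2** (local convergence). *Let $x\in B$ satisfy $\|\nabla f_S(x)\|\le\delta$ and $\nabla^2f_S(x)\succeq\mu I$. Let $Q$ be the closed ball of radius $\mu/(2L)$ around $x$. Then $f_S$ has a local minimizer $x^*$ in the interior of $Q$, and $\nabla^2f_S\succeq\frac\mu2I$ on $Q$.*

*Let an epoch start at $y_0\in Q$ and perform $\lceil64L^2/\mu^2\rceil$ updates*

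$$y_{t+1}=\Pi_Q\big(y_t-\eta\widetilde\nabla_t\big),\qquad\widetilde\nabla_t=\nabla f_i(y_t)-\nabla f_i(y_0)+\nabla f_S(y_0),\qquad\eta=\frac\mu{32L^2},$$

*where $\Pi_Q$ is the projection onto $Q$ and each update draws a fresh uniform $i\in S$. Then the epoch at least halves the expected squared distance to $x^*$.*

*Proof.* The Hessian is $L$-Lipschitz on $Q$, so $f_S$ is $\nu$-strongly convex there with $\nu=\mu/2$. Its minimizer $x^*$ over $Q$ satisfies $\langle\nabla f_S(x^*),x^*-x\rangle\le0$. Therefore

$$\nu\|x^*-x\|^2\le\langle\nabla f_S(x^*)-\nabla f_S(x),x^*-x\rangle\le\delta\|x^*-x\|.$$

Thus $\|x^*-x\|\le\mu/(4L)$, so $x^*$ is interior and $\nabla f_S(x^*)=0$.

Let $e_t=\mathbb E\|y_t-x^*\|^2$. The estimator $\widetilde\nabla_t$ equals $\nabla f_i(y_t)-\nabla f_i(x^*)$ minus the centered version of $\nabla f_i(y_0)-\nabla f_i(x^*)$. Hence $\mathbb E\|\widetilde\nabla_t\|^2\le2L^2(e_t+e_0)$. Since $2\eta^2L^2=\eta\nu/8$,

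$$e_{t+1}\le(1-2\eta\nu)e_t+2\eta^2L^2(e_t+e_0)\le(1-\eta\nu)e_t+\frac{\eta\nu}8e_0.$$

For $t\ge1/(\eta\nu)=64L^2/\mu^2$, this gives $e_t\le(\exp(-1)+1/8)\,e_0\le e_0/2$. □

## 4 Bounding the Effect of a Swap

**High-Level Ideas.** Ignore the constants for a moment. A swap replaces a fraction $b/n$ of the training losses by validation losses, which exceed them by at most about $m^{-1/2}$ on average. So it costs $b/(n\sqrt m)$.

The swap also changes the slope in a flat direction by about $\sqrt b/n$. Moving a distance $t$ then gains $t\sqrt b/n-t^4$, which is $(\sqrt b/n)^{4/3}$ for the best $t$. The gain dominates the cost when $b\ll m^{3/2}/n$. An integer $b\ge1$ with this property exists when $m\gg n^{2/3}$. If the error term were $t^3$, the gain would be $(\sqrt b/n)^{3/2}$, and we would need $m\gg n$.

**Technical Details.** We begin with the cost.

**Lemma 4.1.** *Let $S$ be uniform, and let $x\in B$ be a random point that may depend on $S$. Let $S'=\mathrm{Swap}(S)$, drawn with fresh randomness. Then*

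$$\mathbb E\big[f_{S'}(x)-f_S(x)\big]\le\frac{p\mu^2}{2L}.$$

*Proof.* Let $V$ be the complement of $S$. Given $S$ and $x$, the expected change is $\frac bn(f_V(x)-f_S(x))$. Let $U$ be a uniformly random $m$-subset of $S$, so that $f_S=\mathbb E[f_U\mid S]$. By Jensen's inequality,

$$\mathbb E\sup_B(f_V-f_S)\le\mathbb E\sup_B(f_V-f_U).$$

List $V$ and $U$ in random orders as $i_1,\dots,i_m$ and $i'_1,\dots,i'_m$. Exchanging $i_j$ with $i'_j$ for any set of positions $j$ preserves their joint distribution. So the right side equals

$$\frac1m\,\mathbb E\sup_B\sum_{j=1}^ms_j\big(f_{i_j}-f_{i'_j}\big),$$

which is at most $2\Gamma/\sqrt m$ by (2.1). The expected change is at most $2\Gamma b/(n\sqrt m)$, and (2.3) finishes the proof. □

Call a pair $(S,x)$ *degenerate* if $S$ is $\gamma$-diverse, $x\in B$, $\|\nabla f_S(x)\|\le\delta$, and the least eigenvalue of $\nabla^2f_S(x)$ is at most $\mu$.

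**Lemma 4.2.** *Fix a degenerate pair $(S,x)$, and let $v$ be a unit eigenvector of $\nabla^2f_S(x)$ for its least eigenvalue $h$. For $S'=\mathrm{Swap}(S)$,*

$$\mathbb E\Big[f_{S'}(x)-\min_{j=-2,\dots,2}f_{S'}(x+jrv)\Big]\ge Lr^4=\frac{\mu^2}L.$$

*Proof.* Let $\psi(t)=f_{S'}(x+tv)$. The swap changes $2b$ terms, so (2.3) gives $\psi''(0)\le h+2Lb/n\le h+\mu$.

Suppose first that $h\le-\gamma$. Then $\psi''(0)\le-2\mu=-2Lr^2$. Lemma 3.1 gives a decrease of at least $(\frac43-\frac19)Lr^4$ for every outcome of the swap.

Now suppose that $-\gamma<h\le\mu$, so that $\psi''(0)\le2Lr^2$. Put $c_i=\langle\nabla f_i(x),v\rangle$. The first two terms in Definition 2.2 are smaller than $\gamma$. Hence the numbers $(c_i)_{i\in S}$ have mean absolute deviation at least $\gamma$. By Jensen's inequality, $\mathbb E|c_i-c_{i'}|\ge\gamma$ for independent uniform $i,i'\in S$. Conditioning on $i\ne i'$ only increases this expectation.

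Generate the removed set in two stages. First draw $b$ disjoint pairs $(i_j,i'_j)$ from $S$ uniformly at random. Then remove one member of each pair, according to independent signs $s_j$. Given the pairs and the added set,

$$n\psi'(0)=A+\sum_{j=1}^bs_jd_j,\qquad d_j=\frac{c_{i_j}-c_{i'_j}}2,$$

where $A$ is a constant. The random sum is symmetric, so adding $A$ cannot lower its expected absolute value. Khintchine's inequality with the sharp constant [27], followed by Cauchy–Schwarz, gives

$$\mathbb E_s\Big|\sum_js_jd_j\Big|\ge\Big(\frac12\sum_jd_j^2\Big)^{1/2}\ge\frac1{\sqrt{2b}}\sum_j|d_j|.$$

Since $\mathbb E|d_j|\ge\gamma/2$, we conclude from (2.3) that

$$\mathbb E|\psi'(0)|\ge\frac{\gamma\sqrt b}{2\sqrt2\,n}\ge\frac{11}3Lr^3.$$

By Lemma 3.1, the expected decrease is at least $(\frac{22}9-\frac{12}9-\frac19)Lr^4=Lr^4$. □

## 5 Final Theorem

We say that Algorithm 1 *succeeds* if it returns a point $y$ such that

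$$\|\nabla f_S(y)\|^2\le\varepsilon\qquad\text{and}\qquad\|y-x^*\|^2\le\varepsilon$$

for a local minimizer $x^*$ of $f_S$ with $\nabla^2f_S(x^*)\succeq\frac\mu2I$.

**Theorem 5.1.** *Let the pool satisfy Assumption 2.1 and (2.1), let $m$ satisfy (2.2), and let $S$ be uniformly random. Then*

$$\Pr[S\text{ is }\gamma\text{-diverse and Algorithm 1 does not succeed}]\le2p.$$

*Steps 1–4 use $O(RL^4/\mu^4)$ passes in expectation and at most $K$ eigenvector computations. Step 5 uses*

$$O\Big(\Big(n+\frac{L^2}{\mu^2}\Big)\log\frac L{p\varepsilon}\Big)$$

*component gradients. Here $\mu=\Theta\big(p\gamma^2\sqrt m/(\Gamma n)\big)$, and all hidden constants are absolute.*

*Proof.* Subtracting constants affects neither the algorithm nor (2.1), so assume $f_i(0)=0$ for all $i$.

Consider a forward process in which $S_0$ is uniform and $S_k=\mathrm{Swap}(S_{k-1})$ for $k=1,\dots,K$. Compute $x_0,\dots,x_K$ as in step 3. Each $x_k$ is a function of $S_0,\dots,S_k$. Put $x_{-1}=0$, and let

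$$D_k=f_{S_k}(x_{k-1})-f_{S_k}(x_k)\ge0$$

be the decrease achieved in stage $k$. Telescoping gives

$$\sum_{k=0}^KD_k=-f_{S_K}(x_K)+\sum_{k=0}^{K-1}\big(f_{S_{k+1}}(x_k)-f_{S_k}(x_k)\big).$$

The first term on the right is at most $LR$. Applying Lemma 4.1 to the others,

$$\sum_{k=0}^K\mathbb E[D_k]\le LR+K\frac{p\mu^2}{2L}\le K\frac{p\mu^2}L.\tag{5.1}$$

Lemma 4.2, applied conditionally on $S_0,\dots,S_k$, gives

$$\mathbb E[D_{k+1}]\ge\frac{\mu^2}L\Pr[(S_k,x_k)\text{ is degenerate}].$$

Combining the two bounds,

$$\frac1K\sum_{k=0}^{K-1}\Pr[(S_k,x_k)\text{ is degenerate}]\le p.\tag{5.2}$$

We now return to Algorithm 1. The set $S$ is uniform and $\mathrm{Swap}$ is reversible. Hence, given $\tau$, the sequence $S_0,\dots,S_\tau$ built in step 2 is distributed exactly as the first $\tau+1$ sets of the forward process. By (5.2), the pair $(S,x_\tau)$ is degenerate with probability at most $p$.

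If $S$ is $\gamma$-diverse and this pair is not degenerate, then $h_\tau>\mu$ and Lemma 3.2 applies. The initial squared distance to $x^*$ is at most $1$, so step 5 ends with $\mathbb E\|y-x^*\|^2\le p\varepsilon/L^2$. By Markov's inequality, $\|y-x^*\|^2\le\varepsilon/L^2$ except with probability $p$. This implies success.

It remains to count passes. By the choice of $K$, the middle expression in (5.1) is at most $3LR$. Each gradient step contributes at least $\delta^2/(2L)=\mu^4/(128L^3)$ to some $D_k$. So the expected number of gradient steps is at most $384RL^4/\mu^4$. Each stage uses $O(1)$ further passes, and $K=O(RL^4/\mu^4)$ because $\mu\le p$. The cost of step 5 follows from Lemma 3.2. □

**Corollary 5.2.** *Theorem 5.1 also holds if the $n$ training losses and $m$ further losses are i.i.d., provided Assumption 2.1 and (2.1) hold almost surely.*

*Proof.* Shuffle the $n+m$ samples and condition on the resulting list. By exchangeability, the positions of the training samples form a uniformly random subset. □

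The two swap lemmas also describe the global minimizers.

**Theorem 5.3.** *Under the hypotheses of Theorem 5.1, the probability that $S$ is $\gamma$-diverse and some global minimizer of $f_S$ has a Hessian eigenvalue at most $\mu$ is at most $p/2$.*

*Proof.* The global minimizers of $f_S$ form a nonempty compact subset of $B$. Let $x(S)$ be one whose least Hessian eigenvalue is smallest. Let $S'=\mathrm{Swap}(S)$. Since $S$ and $S'$ have the same distribution, Lemma 4.1 gives

$$\mathbb E\big[f_{S'}(x(S))-\min f_{S'}\big]=\mathbb E\big[f_{S'}(x(S))-f_S(x(S))\big]\le\frac{p\mu^2}{2L}.$$

By Lemma 4.2, the left side is at least $\frac{\mu^2}L\Pr[(S,x(S))\text{ is degenerate}]$. □

For i.i.d. data, the validation samples in Theorem 5.3 are needed only in the proof, so we may take $m=n$. This gives curvature at least $p\gamma^2/(968\,\Gamma\sqrt n)$ whenever $n\ge10^{12}\Gamma^6L^2p^{-6}\gamma^{-8}$. Remark A.2 shows that the order $\sqrt m/n$ of the curvature cannot be improved.

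We end this section with the lower bound, which is proved in Appendix A. A *query* returns the values and all derivatives of all losses in the pool at one point.

**Theorem 5.4.** *There are absolute constants $L,R,C$ with the following property. Let $q\in\{3,4\}$, $n\ge5000$ and $0\le m\le n^{2/(q-1)}$, with $n+m$ divisible by $4$. Let $T\ge2$ be an integer, and let $\varepsilon\le T^{-C}/n^2$.*

*For every randomized algorithm that is given $S$ and makes fewer than $T$ queries, there is a pool of $C^\infty$ functions on $\mathbb R^2$ such that:*

- *Assumption 2.1 holds, with the derivative bounds required only for $j\le q$;*
- *with probability at least $0.9$, the set $S$ is $\frac14$-diverse and the output is not $\varepsilon$-stationary for $f_S$.*

For $q=4$, these pools have $L,R,\Gamma,1/\gamma=O(1)$. Theorems 5.1 and 5.4 thus concern the same class of problems, and locate the transition at $m=\Theta(n^{2/3})$.

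## 6 Empirical Risk Minimization with Non-Convex Loss

We now treat the classification objective of [1]. After multiplying each feature vector by its label, the losses are

$$f_i(x)=\phi(\langle a_i,x\rangle)+\frac\lambda2\|x\|^2,\qquad\phi(z)=\frac1{1+e^z},\qquad\|a_i\|\le1,\quad0<\lambda\le1.\tag{6.1}$$

We have $\phi>0$ and $\phi(0)=1/2$, and the first four derivatives of $\phi$ are bounded by $1$. So Assumption 2.1 holds with $R=\lambda^{-1/2}$ and $L=3$.

The function $\phi$ is $\frac14$-Lipschitz. By the scalar contraction inequality [16], it contributes at most $\frac14\mathbb E\sup_{x\in B}\sum_js_j\langle a_{i_j},x\rangle\le R\sqrt m/4$ to (2.1). The regularizer contributes at most $\sqrt m/2$. Hence we may take $\Gamma=R$ in every dimension.

**Lemma 6.1.** *For the losses (6.1), every training set is $\gamma$-diverse with $\gamma=\lambda^{3/2}/5$.*

*Proof.* Fix $S$, a point $x\in B$ and a unit vector $v$. Let $M$ be the maximum in Definition 2.2, and write $\mathbb E_i$ for the average over $i\in S$. Put

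$$z_i=\langle a_i,x\rangle,\qquad t_i=\tanh(z_i/2),\qquad u_i=\phi'(z_i)\langle a_i,v\rangle,\qquad\bar u=\mathbb E_i[u_i].$$

Replacing $v$ by $-v$ if necessary, assume $\bar u\ge0$. Since $\phi''(z)=-\tanh(z/2)\,\phi'(z)$, the three terms of Definition 2.2 give

$$|\bar u+\lambda\langle x,v\rangle|\le M,\qquad\big\|\lambda v-\mathbb E_i[t_iu_ia_i]\big\|\le M,\qquad\mathbb E_i|u_i-\bar u|\le M.$$

The second and third inequalities imply, much as in [9], that

$$\lambda\le M+\mathbb E_i|u_i|\le2M+\bar u.$$

It remains to bound $\bar u$. We have $0\le t_iz_i\le R$ and $\bar u\ge0$, so

$$\mathbb E_i[t_iz_iu_i]\ge\mathbb E_i[t_iz_i(u_i-\bar u)]\ge-RM.$$

Taking the inner product with $x$ in the second inequality now gives $\lambda\langle x,v\rangle\ge-2RM$. The first inequality then gives $\bar u\le M+2RM$. Altogether $\lambda\le(3+2R)M\le5RM$, that is, $M\ge\lambda^{3/2}/5$. □

Substituting these values of $L,R,\Gamma,\gamma$ into Theorem 5.1 gives the following result.

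**Theorem 6.2.** *There is an absolute constant $C$ such that the following holds. Take any $n+m$ labeled examples in the unit ball of any dimension, where*

$$C\lambda^{-5}p^{-2}n^{2/3}\le m\le n,$$

*and choose $n$ of them uniformly at random for training. With probability at least $1-2p$, Algorithm 1 returns an $\varepsilon$-stationary point of the regularized sigmoid risk. This point is within $\sqrt\varepsilon$ of a local minimizer whose Hessian is at least $\Omega(p\lambda^{7/2}\sqrt m/n)$. The expected number of component evaluations is*

$$O\Big(\frac{n^5}{p^4\lambda^{29/2}m^2}+\frac{n^2}{p^2\lambda^7m}\log\frac1{p\varepsilon}\Big).$$

The labels are arbitrary, so any pattern of label flips made before the split is allowed. By Corollary 5.2, the same guarantee holds for i.i.d. examples from every distribution on the unit ball.

# Appendix

## A Detailed Proof of the Lower Bound

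We first construct one hard function on the plane. We then place a copy of it at the solution of every likely training objective.

Fix a smooth nondecreasing function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac34,\infty)$, and is strictly increasing in between. Since $T\ge2$, absolute constants can be absorbed into powers of $T$.

### A.1 Hiding a Stationary Point

**Lemma A.1.** *There is an absolute constant $C_1$ such that, for each integer $T\ge2$, some random smooth function $g:\mathbb R^2\to\mathbb R$ has the following properties.*

1. *$g(z)=\|z\|^2$ outside $[-3,3]^2$.*
2. *$\|\nabla^jg\|\le T^{C_1}$ on $[-10,10]^2$ for $j=0,\dots,4$.*
3. *Any algorithm making fewer than $T$ queries to $g$ and its derivatives outputs a point with $\|\nabla g\|<T^{-C_1}$ with probability at most $0.04$.*

*Proof.* Let $J=2T+1$ and $\omega=1/(100T)$. Let $U_0=0$, and let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. Define the curve

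$$c(t)=\sum_{j=1}^J(U_j-U_{j-1})\,\theta(Jt-j+1).$$

The *tube* is the closed set $\{(t,y):|t|\le3,\ |y-c(t)|\le\omega\}$. The *level* of a point $(t,y)$ is $\lceil Jt\rceil$, truncated to $\{0,\dots,J\}$. At level $j\ge1$, the value $c(t)$ is a convex combination of $U_{j-1}$ and $U_j$ whose coefficients depend only on $t$.

Fix a smooth $\alpha\ge0$ supported in $[-3,3]$ with $\alpha(1)=1$ and $\alpha'\le\frac12$. Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$. Set

$$\Sigma(t,y)=(t,\ y-c(t)),\qquad\Psi(t,y)=\big(t-\alpha(t)\beta(y/\omega),\ y\big),$$

$$\Phi=\Sigma^{-1}\circ\Psi\circ\Sigma,\qquad g=\|\Phi\|^2.$$

The first coordinate of $\Psi$ has $t$-derivative at least $\frac12$. So $\Psi$ and $\Phi$ are diffeomorphisms of the plane. The map $\Phi$ is the identity outside the tube, which gives property 1. The chain rule gives property 2.

The Jacobians of $\Sigma$, $\Sigma^{-1}$ and $\Psi^{-1}$ have norm $O(T)$. Hence $\Phi^{-1}$ is $\Lambda$-Lipschitz with $\Lambda=O(T^3)$. The point $z^*=(1,U_J)$ satisfies $\Phi(z^*)=0$, so

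$$\|\nabla g(z)\|\ge\frac{2\|\Phi(z)\|}\Lambda\ge\frac{2\|z-z^*\|}{\Lambda^2}.$$

For large enough $C_1$, a point with $\|\nabla g\|<T^{-C_1}$ is therefore within $\omega$ of $z^*$. Such a point lies in the tube at level $J$, because $\omega\le1/(4J)$ and $c(t)=U_J$ for $t\ge1-1/(4J)$.

To prove property 3, fix the algorithm's random bits and count its output as a final query. There are then at most $T$ queries. The map $\Psi$ never increases $t$. So in a neighborhood of a point of level $j$, the function $g$ depends only on $U_1,\dots,U_j$.

Consider a simulated run in which the $k$-th query is answered truthfully if its level is at most $2k$, and according to $\|z\|^2$ otherwise. In this run, the $k$-th query is a function of $U_1,\dots,U_{2k-2}$. Suppose that it is a point $(t,y)$ of level $j>2k$. Then $c(t)$ is a convex combination of two uniform variables that are independent of the query, so its conditional density is at most $2$. The query lies in the tube with probability at most $4\omega$.

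Except with probability $4\omega T=0.04$, no such query lies in the tube. In that case all answers are truthful, and the simulated run is the real run. Since $J>2T$, its output is not in the tube at level $J$. □

### A.2 A Staircase of Flat Cells

Let $\ell=n^{-1/(q-1)}$, and define

$$\sigma(u)=\lfloor u\rfloor+\theta(u-\lfloor u\rfloor).$$

This function is smooth and nondecreasing, vanishes on $[-\frac14,\frac14]$, and satisfies $\sigma(u+1)=\sigma(u)+1$. For $|u|\ge\frac13$ we have $|\sigma(u)|\ge c_0$, where $c_0=\min\{\theta(\frac13),1-\theta(\frac23)\}>0$.

Fix a smooth cutoff $\chi$ that equals $1$ on $[-\frac13,\frac13]^2$ and has compact support in $(-\frac12,\frac12)^2$. Let $G$ be the $\mathbb Z^2$-periodic extension of $u\mapsto\chi(u)g(20u)$. By Lemma A.1, there is an absolute constant $C_2$ such that $a=T^{-C_2}$ satisfies

$$a\|\nabla^jG\|\le c_0/2\qquad\text{for }j=0,\dots,4.$$

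Finally, fix a smooth, even, convex function $W$ that vanishes on $[-20,20]$ and satisfies $W(t)\ge t^2$ for large $|t|$. Define

$$P(x)=\sum_{k=1}^2\Big(\frac1n\int_0^{x_k}\sigma(t/\ell)\,dt+W(x_k)\Big)+\frac{a\ell}nG(x/\ell),\qquad f_i(x)=P(x)-\langle\xi_i,x\rangle.$$

Here $\xi_1,\dots,\xi_{n+m}$ lists each vector of $\{-1,1\}^2$ equally often.

We check Assumption 2.1. The integrals are nonnegative, so

$$f_i(x)-f_i(0)\ge W(x_1)+W(x_2)-1-\sqrt2\|x\|.$$

This is positive for $\|x\|\ge R$, with $R$ an absolute constant. For $2\le j\le q$, the $j$-th derivatives of the terms containing $\sigma$ and $G$ are $O(\ell^{1-j}/n)=O(1)$. Their first derivatives are $O(1)$ on the ball of radius $R+1$, because $n\ell\ge1$. So the derivative bounds up to order $q$ hold with an absolute constant $L$.

### A.3 Final Theorem

*Proof of Theorem 5.4.* We first describe a typical split. The fraction of $S$ carrying a given vector of $\{-1,1\}^2$ has mean $\frac14$ and variance at most $\frac3{16n}$. By Chebyshev's inequality, all four fractions are at least $\frac18$, except with probability $48/n<0.01$.

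In that event $S$ is $\frac14$-diverse. Indeed, for every unit vector $v$, some $\xi\in\{-1,1\}^2$ has $\langle\xi,v\rangle\ge1$. The slopes of the losses with vectors $\xi$ and $-\xi$ differ by at least $2$, so these losses contribute at least $\frac14$ to the mean absolute deviation.

Next, let

$$w=\sum_{i\in S}\xi_i=-\sum_{i\notin S}\xi_i\in\mathbb Z^2.$$

Each coordinate of $w$ has mean $0$ and variance at most $m\le\ell^{-2}$. So $\|\ell w\|_\infty\le15$, except with probability $2/225<0.01$.

Fix a split with both properties, and write $x=\ell(w+u)$. Since $w$ is integral,

$$n\,\partial_kf_S(x)=\sigma(u_k)+nW'(x_k)+a\,\partial_kG(u),\qquad k=1,2.\tag{A.1}$$

Each of $\sigma(u_k)$ and $W'(x_k)$ is zero or has the sign of $u_k$. There are two cases.

- If $\|u\|_\infty>\frac13$, then (A.1) gives $n\|\nabla f_S(x)\|\ge c_0/2$.
- If $\|u\|_\infty\le\frac13$, then $W'(x_k)=0$ and $\nabla G(u)=20\nabla g(20u)$. When $\|u\|_\infty\le\frac14$, both terms $\sigma(u_k)$ vanish. Otherwise $20u\notin[-3,3]^2$, so $\partial_kG(u)=800u_k$, which cannot cancel $\sigma(u_k)$. Either way, $n\|\nabla f_S(x)\|\ge20a\|\nabla g(20u)\|$.

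Choose $C$ so that $T^{-C/2}<\min\{c_0/2,\ 20\,T^{-C_1-C_2}\}$ for all $T\ge2$. Since $n\sqrt\varepsilon\le T^{-C/2}$, every $\varepsilon$-stationary point $x$ of $f_S$ satisfies $\|\nabla g(20u)\|<T^{-C_1}$.

The split is independent of $g$, and each query to the pool can be answered with one query to $g$. By Lemma A.1, the algorithm finds such a point with probability at most $0.04$. The three exceptional probabilities sum to less than $0.1$. By averaging, some fixed $g$, and hence some fixed pool, has the claimed property. □

**Remark A.2.** The curvature in Theorems 5.1 and 5.3 has the optimal order. In the construction above, replace $P$ by $\frac{\sqrt m}{2n}\|x\|^2+W(x_1)+W(x_2)$, for any $1\le m\le n$. With probability at least $0.99$ we have $\|w\|_\infty\le15\sqrt m$. The only stationary point of $f_S$ is then $w/\sqrt m$, where the Hessian equals $\frac{\sqrt m}nI$.

**Remark A.3.** For $q=3$, the lower bound also holds for i.i.d. data with unlimited extra samples. Draw the vectors $\xi_i$ independently and uniformly. Each coordinate of $w=\sum_{i\in S}\xi_i$ then has variance $n=\ell^{-2}$, and the rest of the proof is unchanged.
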